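# Broadcast Controllability for Bilevel Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel model predictive control (MPC), a leader steers followers that run their own MPC. Known conditions for matching centralized control give the leader one signal per follower input, whereas an electric utility has one price for all its customers. This paper studies a leader that broadcasts a forecast of one scalar price to arbitrarily many identical followers, whose model and distinct initial states it knows. Each follower has invertible and controllable linear dynamics, a quadratic cost, one bounded input, and no state constraints. Without the input bounds, no price affects the differences between followers. We show that the bounds can remove this obstruction. For stable dynamics and any finite horizon, we give necessary and sufficient conditions under which the leader can assign every follower its own input at a common time, exactly and from a range that does not shrink with the population. The conditions fail for all first-order plants and hold for a slow second-order thermal model. For lossless dynamics with nonresonant frequencies and almost every cost, we prove that one truthfully announced tariff steers any number of followers exactly to any distinct target states. The condition on the cost is explicit, and it is necessary when the horizon is one.

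## I. Introduction

Bilevel linear MPC (BiMPC) is a Stackelberg game in which a leader chooses its inputs knowing the response of a fixed lower-level MPC (LoMPC). Mintz, Cabrera, Pedrasa, and Aswani [1] showed by examples that this interconnection can destroy or create controllability. They also gave a sufficient condition for stabilizability, based on the region where the follower's constraints are inactive, and applied BiMPC to pricing the electricity used by one air conditioner.

Later work identifies cases in which the leader loses nothing against centralized control. Moriyasu, Amo Alonso, and Pavone [2] use as many reference variables as the lower level has inputs. Thirugnanam and Sreenath [3] obtain exact incentive controllability for one follower and bounded suboptimality for many. Demand response lies at the opposite extreme, since many similar devices see the same price. Whether prices can replace direct load control is an old concern [4], and common prices are known to synchronize loads [5]. Linear theory gives a negative answer: identical linear systems with a common input cannot be controlled separately.

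Nonlinearity can break this symmetry. Obstacles do so for robots with a common command [6], and suitable control families move any finite set of distinct points to any other [7]–[10]. In [7]–[10], the controller combines several vector fields or adjusts weight matrices. A BiMPC leader has much less freedom. The nonlinearity is the saturation of a fixed convex program, and the leader can only shift that program's linear term.

This paper determines how much control that freedom gives over identical single-input followers with input bounds and no state constraints. For stable plants, Theorem 1 is a complete dichotomy. Either the leader can command arbitrarily many followers individually at a common time, or it cannot even separate the inputs of two arbitrary groups by a fixed margin. Three conditions on the matrices of a single follower decide which case occurs. For nonresonant lossless plants with generic costs, Theorem 3 gives exact controllability between any two configurations of distinct states.

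We first formulate the problem and give examples in which a common price fails. Next, we characterize individual control of stable followers and apply the result to a thermal load. We then prove the controllability result for lossless followers.

## II. Formulation of BiMPC with Identical Followers

Consider $M$ followers with dynamics
$$\xi^i_{t+1}=A\xi^i_t+bw^i_t,\qquad \xi^i_t\in\mathbb R^p,\quad w^i_t\in\mathcal W=[w_-,w_+].$$
Throughout, $A$ is invertible, $(A,b)$ is controllable, and $\Delta=w_+-w_->0$. Let $\beta=A^{-1}b$, let $w^\circ$ be the midpoint of $\mathcal W$, and let $\langle N\rangle=\{0,\ldots,N-1\}$.

At each time the leader broadcasts a price forecast $\mathbf u\in\mathbb R^N$. A follower whose current state is $\xi_0$ solves the LoMPC problem
$$
\begin{aligned}
\min_{\boldsymbol\xi,\mathbf w}\ &\xi_N^{\mathsf T}U\xi_N+\textstyle\sum_{n=0}^{N-1}\big(\xi_n^{\mathsf T}V\xi_n+Ww_n^2+2u_nw_n\big)\\
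\text{s.t. }&\xi_{n+1}=A\xi_n+bw_n,\quad w_n\in\mathcal W\quad\text{for }n\in\langle N\rangle
\end{aligned}
$$
and applies $w_0$. Here $U,V\succeq0$ and $W>0$. Stacking the followers gives a LoMPC as in [1], with a scalar leader input and no state constraints.

The leader knows the model and the initial states. As in BiMPC, it may revise its forecast at every step. We say it uses a *truthful tariff* if it fixes one sequence $(u_t)$ in advance and broadcasts $(u_t,\ldots,u_{t+N-1})$ at time $t$.

We call the followers *addressable* if there is a $\rho>0$ with the following property. For every $M$, all distinct initial states, and all $y_1,\ldots,y_M\in[-\rho,\rho]$, some forecasts and some time $T$ give
$$w^i_T=w^\circ+y_i\quad\text{for all }i.$$
This is output controllability with a range independent of $M$.

Eliminating the predicted states turns the LoMPC objective into $\mathbf w^{\mathsf T}H\mathbf w+2\mathbf w^{\mathsf T}(F\xi_0+\mathbf u)$, up to a constant, where $H\succeq W\mathbb I$. For $S\subseteq\langle N\rangle$, let $H_S$ be the principal submatrix of $H$ indexed by $S$, and let $F_S$ consist of the corresponding rows of $F$. Let $K_S$ be row $0$ of $-H_S^{-1}F_S$ if $0\in S$, and let $K_S=0$ otherwise. The matrices
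$$J_S=A+bK_S=A(\mathbb I+\beta K_S)$$
are the closed-loop matrices of explicit MPC [11] when the inputs in $S$ are unsaturated. We call them *letters*. Note that $J_\emptyset=A$.

For $S'=S\cup\{n\}$ with $n\notin S$, let $\eta$ be row $n$ of $-H_{S'}^{-1}F_{S'}$. The *hinge* between $J_S$ and $J_{S'}$ is the map
$$\chi(z)=J_Sz\ \text{ if }\eta z\le0,\qquad \chi(z)=J_{S'}z\ \text{ if }\eta z\ge0.$$

**Proposition 1.** *The following hold.*

*(a) For each $S$, either $K_S=0$ or $-1<K_S\beta<0$. In particular, $J_S$ is invertible.*

*(b) Under any forecast, the inputs of followers at $\xi$ and $\xi'$ differ by $K(\xi-\xi')$ for some $K\in\operatorname{conv}\{K_S\}$.*

*(c) Hinges are well defined and continuous, and there are $r,C>0$ with the following property. Given a reference point $\bar\xi$ and a letter or hinge $\chi$, some forecast of norm at most $C(1+\|\bar\xi\|)$ sends every state $\bar\xi+z$ with $\|z\|\le r$ to $\bar\xi'+\chi(z)$, where $\bar\xi'$ does not depend on $z$. For a letter $J_S$ with $0\in S$, the applied input is $w^\circ+K_Sz$.*

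*Proof.* (a) Suppose $0\in S$. Let $H'=H-W\mathbb I$, and let $e_0$ be the unit vector with index $0$. The cost of $\xi_1,\ldots,\xi_N$ is a positive semidefinite form in $(\xi_0,\mathbf w)$. It depends on $(\xi_0,w_0)$ only through $\xi_0+\beta w_0$, so $F\beta=H'e_0$. Hence
$$1+K_S\beta=W(H_S^{-1})_{00}\in(0,1].$$
Equality with $1$ forces $H'_Se_0=0$. Then $H'_{00}=0$, so row $0$ of $F$ vanishes by semidefiniteness, and $K_S=0$.

(b) The minimizer is Lipschitz in the state. At each state it equals one of finitely many affine functions, whose first coordinates have linear parts among the $K_S$. Integrate along the segment from $\xi'$ to $\xi$.

(c) Let $\bar w_j=w^\circ$ for $j\in S$ and $\bar w_j=w_-$ otherwise. For the letter $J_S$, choose $\mathbf u$ so that $H\bar{\mathbf w}+F\bar\xi+\mathbf u$ equals $0$ on $S$ and $1$ elsewhere. The resulting problem depends on $z$ but not on $\bar\xi$, and $\bar{\mathbf w}$ solves it at $z=0$. By continuity, its active set is unchanged for small $z$.

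For the hinge, make entry $n$ of this vector zero as well. For small $z$, only the constraint $w_n\ge w_-$ can change status. Freeing the coordinates in $S'$ gives $w_n=w_-+\eta z$. This is the solution when $\eta z\ge0$, and $w_n=w_-$ when $\eta z\le0$. Finally, there are finitely many letters and hinges, so one $r$ serves for all. ∎

Call a price $u_n$ *high* if it exceeds $|(H\mathbf w+F\xi)_n|$ for all $\mathbf w\in\mathcal W^N$ and all states reachable in the time interval considered. A high price forces $w_n=w_-$, whatever the other prices are. Write $K_*=K_{\{0\}}$ and $J_*=J_{\{0\}}$. If $u_1,\ldots,u_{N-1}$ are high, then
$$w_0=w_-+\operatorname{clip}(K_*\xi_0-\theta),\tag{1}$$
where $\operatorname{clip}$ is projection onto $[0,\Delta]$. The leader can give $\theta$ any value through $u_0$.

## III. Interconnection Examples

### A. Unconstrained and First-Order Followers

If the input bounds are removed, the difference $\delta$ between two followers obeys $\delta_+=J_{\langle N\rangle}\delta$ under every forecast. Thus the linear dynamics used for synthesis in [1] are controllable in at most $p$ of their $Mp$ dimensions.

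Bounds alone do not repair this. If $p=1$ and $|A|<1$, Proposition 1 shows that every difference contracts. For followers numbered in order along a fixed interval, $\sum_i|w^{i+1}_t-w^i_t|$ is then bounded independently of $M$ and $t$. Alternating commands $\pm\rho$ are impossible for large $M$. This covers the air conditioner of [1] when its temperature constraint is dropped.

### B. Followers That Stay Ordered

Amplifying differences is not enough either. Let $N=W=1$, $b=[1\ \ 0]^{\mathsf T}$, $U=[1\ \ {-5}]^{\mathsf T}[1\ \ {-5}]$, and
$$A=\frac12\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad\text{so that}\qquad J_*=\frac14\begin{bmatrix}6&5\\2&2\end{bmatrix}.$$
The letter $J_*$ is unstable. But both letters are nonnegative, so componentwise ordered followers stay ordered. Their states are bounded, and so $\sum_i|w^{i+1}_t-w^i_t|$ is again bounded. The leader must be able to fold the population as well as stretch it.

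## IV. Necessary and Sufficient Conditions for Addressability

A *word* is a finite sequence of letters, identified with their product. Its *partial products* are the products of its first several applied letters, including the empty product $\mathbb I$. A word is *proximal* if it has an algebraically simple eigenvalue whose modulus exceeds that of all others. This *dominant eigenvalue* is real. The conditions are:

- **(C1)** No nonempty finite collection of proper nonzero subspaces is permuted by every letter.
- **(C2)** The set of words is unbounded.
- **(C3)** Two proximal words of equal length have dominant eigenvalues of opposite signs.

Under (C1), condition (C2) says that the joint spectral radius exceeds one [12]. Condition (C3) excludes the behavior in Sect. III-B. The link between signs of dominant eigenvalues and invariant cones goes back to Benoist [13].

### A. Folding a Population

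This subsection applies to any finite family of invertible letters that is connected by hinges. The first result is standard in the theory of matrix products [14]. The second uses an argument of Goldsheid and Margulis [15].

**Proposition 2.** *Suppose (C1) holds.*

*(a) Given finitely many nonzero rows $\ell_i$ and columns $v_i$, some word $X$ has $\ell_iXv_i\ne0$ for all $i$.*

*(b) Given $\ell\neq0$ and finitely many sequences of nonzero vectors $v_i(k)$, there is a word $X$ such that, for infinitely many $k$, all $\ell Xv_i(k)$ are nonzero.*

*(c) Given nonzero $\ell$ and $v$, there are words $X_j,Y_j$ such that $\ell X_1,\ldots,\ell X_p$ and $Y_1v,\ldots,Y_pv$ are bases.*

*Proof.* The Zariski closure in $GL_p(\mathbb R)$ of a semigroup is a group [14]. For the semigroup of words, the identity component of this group has no proper nonzero invariant subspace, since the finitely many translates of one would violate (C1). So no polynomial $g\mapsto\ell_igv_i$ vanishes identically on this component. The component is an irreducible variety, so the product of these polynomials does not vanish identically on it either. Hence the product is nonzero at some word, which proves (a). For (b), apply (a) to subsequential limits of $v_i(k)/\|v_i(k)\|$. For (c), note that the spans of all $\ell X$ and of all $Yv$ are invariant. ∎

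**Proposition 3.** *Suppose (C1) holds and two letters satisfy $J^{-1}J'=\mathbb I+\beta K$ with $-1<K\beta<0$. Then a proximal word exists. If some letter is Schur stable, a Schur stable proximal word exists.*

*Proof.* Let $\mathcal Z$ be the closure of the set of real multiples of words, which is a semigroup. Choose $\Pi\in\mathcal Z$ of least positive rank, with range $E$. Let $\mathcal M$ be the closure of the semigroup $\{\Pi X|_E:X\in\mathcal Z\}$. For $L\in\mathcal M$ we have $L\Pi\in\mathcal Z$, so $L$ is zero or invertible. The elements of $\mathcal M$ with $|\det L|=1$ therefore form a compact subsemigroup of $GL(E)$. Such a semigroup is a group and preserves an inner product.

Thus $\Pi X|_E$ is a multiple of an orthogonal map for every word $X$. This property is given by homogeneous quadratic equations in $X$. It passes to the Zariski closure, which contains $X(\mathbb I+\beta K)^{-k}Y$ for all words $X,Y$. Since
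$$(1+K\beta)^k(\mathbb I+\beta K)^{-k}\to\beta K/(K\beta),$$
the map $\Pi X\beta KY|_E$ is also a multiple of an orthogonal map. By Proposition 2 it has rank one for suitable $X,Y$. So $\Pi$ has rank one.

After rescaling $\Pi$, take words with $Z_k/\|Z_k\|\to\Pi$. If some letter is Schur stable, take powers $B_k$ of it with $\|Z_k\|\|B_k\|\to0$. Otherwise let $B_k=\mathbb I$. Along a subsequence $B_k/\|B_k\|\to B\neq0$, and Proposition 2 gives $X,Y$ with $\operatorname{tr}(\Pi XBY)\ne0$. Multiples of $Z_kXB_kY$ converge to a rank-one matrix with nonzero trace, so these words are eventually proximal. In the Schur stable case their norms tend to zero. ∎

Fix a proximal word $P$. After squaring it, we may assume its dominant eigenvalue $\lambda$ is positive. Then
$$P^k/\lambda^k\to v\ell,\qquad \ell v=1.$$

**Proposition 4.** *Suppose (C1) holds. Then (C3) holds if and only if two words $Z,Z'$ of equal length satisfy*
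$$(\ell Zv)(\ell Z'v)<0.\tag{2}$$
*In that case there are words $X,Y$ and a hinge $\chi$ such that $f=X\circ\chi\circ Y$ satisfies $\ell f(v)\cdot\ell f(-v)>0$.*

*Proof.* If (2) holds, then $P^kZ$ and $P^kZ'$ verify (C3) for large $k$. Conversely, let $Q_1,Q_2$ verify (C3), with dominant eigenvalues $\lambda_1,\lambda_2$. By Proposition 2(a), there are words $X,Y$ for which both sequences $\ell XQ_j^kYv/\lambda_j^k$ have nonzero limits. Since $\lambda_1\lambda_2<0$, the words $XQ_j^kY$ satisfy (2) for some $k$.

Now join $Z$ to $Z'$ by words $Z_0,\ldots,Z_n$, changing one letter at a time along a hinge. Proposition 2(b) gives a word $X_0$ such that $\ell X_0v\ne0$ and, for infinitely many $k$, all the numbers $\ell X_0P^kZ_jv$ are nonzero. For large such $k$, the first and last have opposite signs, and hence so do two consecutive ones. These two have the form $\ell XJYv$ and $\ell XJ'Yv$, where $J,J'$ are joined by a hinge $\chi$. They differ, so $\eta Yv\neq0$. Thus $\chi$ applies one of $J,J'$ to $Yv$ and the other to $-Yv$. ∎

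The map $f$ folds the line spanned by $v$. The next result shows that $M-1$ folds arrange $M$ points in any pattern along this line, up to scale.

**Proposition 5.** *Suppose (C1) and (C3) hold, and the numbers $\ell z^1,\ldots,\ell z^M$ are distinct. For $k\ge1$ and $\tau\in[-1,1]^M$, there are numbers $\mu_k>0$ and compositions $\Psi_{k,\tau}$ of letters, hinges, and translations such that*
$$\Psi_{k,\tau}(z^i)=\mu_k\big(\tau_iv+o(1)\big)\quad\text{as }k\to\infty,\tag{3}$$
*uniformly in $\tau$. Each composition begins with $P^k$. Only its translations depend on $\tau$, and they do so continuously. If $\lambda<1$, then $\mu_k$ and all positions after the initial $P^k$ are $O(\lambda^k)$.*

*Proof.* Replacing $(v,\ell)$ by $(-v,-\ell)$ and $\tau$ by $-\tau$ if necessary, we may assume $\ell f(-v)=-a$ and $\ell f(v)=-a\alpha$ with $a,\alpha>0$. Define
$$\Phi_{k,\theta}(z)=\theta v+a^{-1}\lambda^{-k}P^kf(z-\theta v).$$
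As $k\to\infty$, these maps converge uniformly on bounded sets. The limit sends $xv$ to $\psi_\theta(x)v$, where $\psi_\theta$ fixes $x\le\theta$ and sends $x>\theta$ to $\theta-\alpha(x-\theta)$.

Number the points so that $x_i=\ell z^i$ is increasing. For a small fixed $\epsilon>0$, let
$$\theta_j=\frac{x_j+\alpha x_{j+1}+\epsilon(\tau_{j+1}-\tau_j)(-\alpha)^{1-j}}{1+\alpha},$$
and apply $\psi_{\theta_j}$ in the order $j=M-1,\ldots,1$. We claim that after $\psi_{\theta_j}$, points $1,\ldots,j$ have not moved, and the signed gap from point $n$ to point $n+1$ is
$$\epsilon(\tau_{n+1}-\tau_n)(-\alpha)^{1-j}\quad\text{for all }n\ge j.$$
Indeed, by induction, points $j+1,\ldots,M$ lie within $O(\epsilon)$ of $x_{j+1}$ before this step. So they lie above $\theta_j$, and their gaps are multiplied by $-\alpha$. The other points lie below $\theta_j$. The choice of $\theta_j$ gives the formula for $n=j$.

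At the end, point $i$ is at $x_1+\epsilon(\tau_i-\tau_1)$. Hence
$$\Phi_{k,\theta_1}\circ\cdots\circ\Phi_{k,\theta_{M-1}}(\lambda^{-k}P^kz^i)+(\epsilon\tau_1-x_1)v\to\epsilon\tau_iv.$$
Letters and hinges are positively homogeneous. So multiplying the left side by $\lambda^{kM}a^{M-1}$ gives a composition of the required form, with $\mu_k=\epsilon\lambda^{kM}a^{M-1}$. If $\lambda<1$, then $P^kz^i$ and all translations are $O(\lambda^k)$, and the partial products of $P^k$ are bounded uniformly in $k$. This proves the last assertion. ∎

### B. Characterization for Stable Followers

**Theorem 1.** *Let $A$ be Schur stable and $N\ge1$. The following are equivalent.*

*(i) The followers are addressable.*

*(ii) There is a $\rho>0$ such that, for any finite population with distinct initial states and any division of it into two groups, the leader can at some time make every input in the first group exceed every input in the second by at least $\rho$.*

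*(iii) The letters $J_S$ satisfy (C1)–(C3).*

*In this case the prices in (i) can be bounded by $C(1+\max_i\|\xi_0^i\|)$, with $C$ independent of $M$.*

*Proof.* Clearly (i) implies (ii). We first show that (ii) fails if any of the three conditions fails.

Suppose a collection $\mathcal L$ violates (C1). For $L\in\mathcal L$ and any $S$, some positive power of $A^{-1}J_S$ preserves $L$. By Proposition 1(a), this power equals $\mathbb I+c\beta K_S$ with $c>0$. Therefore
$$\beta\in L\quad\text{or}\quad K_SL=0\text{ for all }S.\tag{4}$$
Some member of $\mathcal L$ omits $\beta$. Otherwise their intersection would be a proper $A$-invariant subspace containing $b$. By (4) and Proposition 1(b), a difference in $L$ evolves into a difference in $AL$. Place one follower at $0$ and another at a nonzero point of each $L$. At every time, some follower differs from the first by a vector in a member that omits $\beta$. These two apply the same input, so (ii) fails.

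Next, place followers at $\xi^i_0=(i/M)v$ for some $v\ne0$, and let $\delta^i_t=\xi^{i+1}_t-\xi^i_t$. By Proposition 1(b), $M\delta^i_t$ is a convex combination of vectors $Zv$ with $Z$ a word of length $t$. If (C2) fails, it follows that
$$\textstyle\sum_i\|\delta^i_t\|\le C\tag{5}$$
with $C$ independent of $M$, $t$, and the forecasts.

If instead (C1) and (C2) hold but (C3) fails, then some $K_S\ne0$, and Proposition 3 supplies $P,v,\ell$. Use this $v$, and take a basis $\ell X_1,\ldots,\ell X_p$. By Proposition 4, the numbers $\ell X_jZv$ cannot take both signs as $Z$ ranges over words of length $t$. Hence
$$\textstyle\sum_i|\ell X_j\delta^i_t|=|\ell X_j(\xi^M_t-\xi^1_t)|.$$
The right side is uniformly bounded, because $A$ is Schur stable and $\mathcal W$ is bounded. So (5) holds again. In both cases, Proposition 1(b) bounds $\sum_i|w^{i+1}_t-w^i_t|$ independently of $M$. Separating the odd from the even followers would make this sum at least $(M-1)\rho$, so (ii) fails.

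Now assume (iii). By (C2), some gain $K=K_S$ is nonzero. Fix a proximal word $P$ with $0<\lambda<1$ using Proposition 3. Write the states as $\bar\xi+z^i$. Translating all $z^i$ only changes the reference point $\bar\xi$. By Proposition 1(c), the leader can therefore carry out any composition of letters, hinges, and translations that keeps all $\|z^i\|\le r$.

*Step 1: Contraction.* High prices for $t$ steps multiply all differences by $A^t$. By Proposition 2(b), there is a word $Z$ such that the numbers $\ell ZA^t\xi^i_0$ are distinct for infinitely many $t$. Use the first follower as reference. Take such a $t$ so large that all partial products of all $P^kZ$ keep the vectors $A^t(\xi_0^i-\xi_0^1)$ within radius $r$. Apply high prices for $t$ steps, and then apply $Z$.

*Step 2: Folding.* For large $k$, the leader can now carry out $\Psi_{k,\tau}$. This gives (3) with $\mu_k\to0$.

*Step 3: Amplification.* There are $c,C>0$, independent of the population, such that for every $R>1$ some word $D$ satisfies
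$$|KDv|\ge cR,\qquad \|D'\|\le CR\ \text{ for every partial product }D'\text{ of }D.\tag{6}$$
To see this, choose bases $KX_1,\ldots,KX_p$ and $Y_1v,\ldots,Y_pv$, so that $\max_{j,n}|KX_jBY_nv|$ is a norm on matrices $B$. By (C2), there is a shortest word $B$ with $\|B\|\ge R$. Its proper partial products have norm below $R$, and $\|B\|\le R\max_S\|J_S\|$. One of the words $X_jBY_n$ then satisfies (6).

Take $R=r/(2C\|v\|\mu_k)$. For large $k$, applying $D$ keeps all points within radius $r$. Afterwards, broadcast the forecast of the letter $J_S$. By (3) and (6), the inputs are
$$w^i=w^\circ+\gamma_k\tau_i+\varepsilon_{k,i}(\tau),\qquad\gamma_k=\mu_kKDv,\tag{7}$$
where $\varepsilon_k$ is continuous and tends to zero uniformly. Set $\rho=cr/(4C\|v\|)$, which does not depend on the population. Then $|\gamma_k|\ge2\rho$. For $y\in[-\rho,\rho]^M$ and large $k$, the map $\tau\mapsto(y-\varepsilon_k(\tau))/\gamma_k$ sends $[-1,1]^M$ into itself. A Brouwer fixed point gives $w^i=w^\circ+y_i$ for all $i$, which proves (i).

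All states are bounded by a constant times $1+\max_i\|\xi^i_0\|$, and each reference point is within $r$ of a state. The price bound follows from Proposition 1(c). ∎

By Proposition 1(a) and (b), distinct followers remain distinct, so the construction can be repeated with new commands. If two particular matrices already satisfy the conditions, the leader never has to revise a forecast and can use the whole input range.

**Theorem 2.** *Let $A$ be Schur stable, and suppose the two-letter family $\{A^N,A^{N-1}J_*\}$ satisfies (C1)–(C3). For any distinct initial states and any $y_1,\ldots,y_M\in(-\Delta/2,\Delta/2)$, some truthful tariff and some time $T$ give $w^i_T=w^\circ+y_i$ for all $i$.*

*Proof.* Divide time into blocks of $N$ steps, and make every price high except possibly the first of each block. The first input of a block obeys (1), and the others equal $w_-$. A high first price applies $A^N$ to the deviations $z^i$. If all $|K_*z^i|\le\Delta/2$, then $\theta=K_*\bar\xi-\Delta/2$ applies $A^{N-1}J_*$, and $\theta=K_*\bar\xi$ applies a hinge between the two letters. Steps 1 and 2 above therefore work for this family.

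In Step 3, take $K=K_*$ and $R=\Delta/(c\mu_k)$. Replace $D$ by a partial product $D'$ that maximizes $|K_*D'v|$. Ignoring saturation for the moment, (7) holds with $|\gamma_k|\ge\Delta$, and the fixed point argument gives $\gamma_k\tau_i+\varepsilon_{k,i}(\tau)=y_i$. By maximality, every block of Step 3 starts with
$$|K_*z^i|\le|\gamma_k\tau_i|+o(1)\le|y_i|+o(1)<\Delta/2$$
for large $k$. So every block acts as intended. ∎

For $N=1$, the hypothesis of Theorem 2 is exactly addressability.

### C. Case Study: Demand Response with a Thermal Lag

Consider a heater that warms a slab, which in turn warms a room. The occupant penalizes only the deviation of the room temperature. In normalized coordinates, let
$$A=a\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad U=V=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
We claim that for every $N\ge2$ and $W>0$, Theorem 2 applies for all $a<1$ sufficiently close to one.

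Write $K_*=[k_1\ \ k_2]$. Then $k_1=-\sum_{n=1}^N(n-1)a^{2n-1}/H_{00}<0$. The first axis is the only line with a finite orbit under $A^N$, and $A^{N-1}J_*$ moves it. So (C1) holds.

Let $Z_n=A^{nN-1}J_*$, which is a word of length $n$. At $a=1$, its trace is $2+(nN-1)k_1+k_2$. Choose $n$ so that $Z_n$ and $Z_{2n}$ have traces below $-2$. This persists for $a$ near one. Their determinants lie in $(0,1)$, so both have dominant eigenvalues below $-1$. Thus (C2) holds, and $Z_n^2$ and $Z_{2n}$ verify (C3).

For instance, take $N=2$, $a=0.9$, and $W=0.81$, which gives $K_*=-0.45\,[1\ \ 2]$. Every $J_S$ equals $A$ or $J_*$, and both are Schur stable. The matrix $Z_n/0.81^n$ has trace $3/2-n$ and determinant $1/2$. Hence $Z_5$ has dominant eigenvalue about $-1.17$, and that of $Z_{10}$ is negative. One published tariff can therefore give any number of these homes, starting from distinct states, individually prescribed interior heating levels at a common time.

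## V. Controllability of Lossless Followers

We now ask for control of the entire state. With bounded inputs, even a centrally controlled plant is globally controllable only if all its eigenvalues lie on the unit circle. A stable mode cannot be made arbitrarily large, and a large unstable mode cannot be brought back.

We assume in this section that $p=2m$ and that $A$ has eigenvalues $\exp(\pm\mathrm i\omega_j)$, where $\omega_1,\ldots,\omega_m,\pi$ are linearly independent over $\mathbb Q$. We call such a plant *nonresonant lossless*.

### A. Exact Steering by a Truthful Tariff

Identify $\mathbb R^p$ with $\mathbb C^m$ so that $A=\operatorname{diag}(\exp(\mathrm i\omega_j))$ and $\beta=(1,\ldots,1)$, and use the Euclidean norm in these coordinates. Write $K=K_*$, and define $d_j\in\mathbb C$ and a quadratic form $q$ by
$$Kz=\operatorname{Re}\textstyle\sum_jd_jz_j,\qquad q(z)=\sum_j(\operatorname{Re}d_j)|z_j|^2.$$
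The condition on the cost is:

- **(D)** Every $d_j$ is nonzero, and at least one is not real.

For any $N,V,W$, condition (D) holds for almost every $U$. Indeed, $K$ is a negative multiple of row $0$ of $F$. This row equals $(A^{N-1}b)^{\mathsf T}UA^N$ plus a term independent of $U$, so it is a surjective affine function of the symmetric matrix $U$. Condition (D) excludes only finitely many proper subspaces of rows.

Let $G$ be the group of diagonal unitary matrices. By Kronecker's theorem, every tail of the sequence of powers of $A^n$ is dense in $G$, for each $n\ge1$.

Call a segment from $z$ to $z'=z+sg^{-1}\beta$, with $s>0$ and $g\in G$, *admissible* if $Kgz'>0$. A *route* is a finite polygonal path of admissible segments whose directions span $\mathbb R^p$. The next proof uses exterior normals in the manner of Bony [16].

**Proposition 6.** *If (D) holds, every $z\ne0$ is joined by a route to a positive multiple of $-\beta$.*

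*Proof.* Admissibility survives positive scaling and small changes of the starting point and the lengths. So the endpoints of routes from a given point form an open set, as do the starting points of routes to a given point. For $x\neq0$, the set $\{g:Kgx>0\}$ is open and nonempty, and its directions $g^{-1}\beta$ span $\mathbb R^p$ by analyticity. Hence some routes start at $x$ and some end at $x$.

Let $\mathcal C$ be the closure of the set of positive multiples of endpoints of routes from $z$. This is a cone with nonempty interior, and admissible segments cannot leave it. It suffices to show that $\mathcal C=\mathbb R^p$, for then a multiple of some endpoint starts a route to $-\beta$.

Suppose not. Let $x\ne0$ be a nearest point of $\mathcal C$ to some $x+\nu\notin\mathcal C$. Short admissible segments from $x$ stay in $\mathcal C$. Considering both $g$ and $-g$, we obtain
$$\Big(\operatorname{Re}\textstyle\sum_j\nu_jg_j\Big)\Big(\operatorname{Re}\sum_jd_jx_jg_j\Big)\le0\quad\text{for all }g\in G.$$
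After shifting the phases, the second factor is $\sum_j|d_jx_j|\cos\phi_j$. It changes sign at each point where all $\phi_j=\pm\pi/2$. The first factor vanishes at these points and so has no sine terms. The two factors are then nonzero linear forms in the $\cos\phi_j$ with nonpositive product. Therefore
$$\nu_j=-\sigma d_jx_j\quad\text{for all }j\text{ and some }\sigma>0.\tag{8}$$
Since $\mathcal C$ is a cone, $\nu\perp x$, and so $q(x)=0$. Nearest points are dense in the boundary of $\mathcal C$, so this boundary lies in $\{q=0\}$.

The set $\{q=0\}$ is nowhere dense because $q(\beta)=K\beta<0$. Each of $\{q>0\}$ and $\{q<0\}$ is connected or empty, because the coordinates are complex. So each lies inside $\mathcal C$ or is disjoint from it. Both $\mathcal C$ and its complement have interior points. Hence $q$ is indefinite, and $\mathcal C$ contains exactly one of the two sets.

Choose $x$ with $q(x)=0$ and all $x_j\ne0$. Near $x$, the set $\mathcal C$ is one side of a smooth hypersurface with normal $((\operatorname{Re}d_j)x_j)_j$. So (8) applies to a real multiple of this normal. It follows that every $d_j$ is real, which contradicts (D). ∎

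**Theorem 3.** *Let the plant be nonresonant lossless, and let $N\ge1$. If (D) holds, then for every $M$, all distinct initial states, and all distinct targets $\zeta^1,\ldots,\zeta^M$, some truthful tariff and some time $T$ give $\xi^i_T=\zeta^i$ for all $i$. If $N=1$ and (D) fails, this conclusion is false already for $M=2$.*

*Proof.* Move the origin to the equilibrium of the constant input $w_-$, and define the *kicks*
$$\kappa_{g,\theta}(z)=z+g^{-1}\beta\operatorname{clip}(Kgz-\theta),\qquad g\in G.$$
A kick fixes the half-space $\{Kgz\le\theta\}$ and moves any point by at most $\Delta\|\beta\|$. Note that $\kappa_{g,\theta}=g^{-1}\circ\kappa_{\mathbb I,\theta}\circ g$. We first reach the targets using kicks and elements of $G$, and then convert this composition into a tariff.

*Step 1: Available maps.* On a bounded set, a very negative $\theta$ gives translation by $\Delta g^{-1}\beta$. Sums of two such vectors fill a polydisc, so all translations are available.

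Next, apply the kicks with $g=\mathbb I$ and thresholds $n\Delta,\ldots,\Delta,0$ in this order, with $n$ large. Since $-1<K\beta<0$, no kick moves a point across its threshold. A point with $Kz\in[j\Delta,(j+1)\Delta]$, $j\geq 0$, is thus moved once by $(Kz-j\Delta)\beta$ and then $j$ times by $\Delta\beta$. The result is $z\mapsto z+\beta\max(Kz,0)$. Composing this map with its conjugate by $-\mathbb I\in G$ gives $\mathbb I+\beta K$. Hence the letters $A,J_*$ and their hinge are available on any bounded set.

*Step 2: These two letters satisfy (C1)–(C3).* A subspace in a collection violating (C1) is invariant under a power of $A$, and hence under $G$. So it is a sum of complex coordinate axes. Being proper and nonzero, it neither contains $\beta$ nor lies in $\ker K$. This contradicts the argument that gave (4).

If the words were bounded, then $\sup_Z\|Zz\|$ would be a norm that neither letter increases. It would not be increased by $G$, by $\mathbb I+\beta K$, or by the coordinate projections, which are averages of elements of $G$. On each complex axis it would be a multiple of the modulus. Take $j$ with $\operatorname{Im}d_j\ne0$. Applying $\mathbb I+\beta K$ and then projecting sends the point $\mathrm i$ of axis $j$ to $\mathrm i-\operatorname{Im}d_j$, which has larger modulus. This proves (C2).

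Proposition 3 gives a proximal word $P$ of some length $n$. Choose $k$ with $A^{kn}$ close to $-\mathbb I$. Then $P^k$ and $A^{kn}$ satisfy (2), which proves (C3).

*Step 3: Spreading.* For any $Q>1$ and any numbering of the followers, we can reach positions with
$$\|z^1\|\ge Q,\qquad\|z^{i+1}\|\ge Q\|z^i\|.\tag{9}$$
First use Proposition 2(a) to make the numbers $\ell z^i$ distinct. Then use Proposition 5 with $\tau_i=(2Q)^{i-M}$. By Proposition 2(c), there is a $c>0$ such that every word $B$ has $\|BY_jv\|\ge c\|B\|$ for some $j$. After applying $BY_j$, we have
$$\|z^i\|=\mu_k\|BY_jv\|\big(\tau_i+o(1)\big),$$
uniformly in $B$. Choosing first $k$ and then $\|B\|$ large gives (9).

*Step 4: Placement.* We move the followers one at a time while freezing a half-space, an idea also used in [9]. By (D), the numbers $Kg\zeta^i$ are distinct for almost every $g$. Since we may finish by applying $g^{-1}$, we can assume this holds for $g=\mathbb I$. Number the followers and choose $\gamma\in(0,\Delta)$ so that $K\zeta^{i+1}>K\zeta^i+\gamma$.

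We claim there are $R,C$ such that any $z$ with $\|z\|\ge R$ can be moved to any $\zeta^i$ by at most $C\|z\|$ kicks that fix $\zeta^1,\ldots,\zeta^{i-1}$. For a unit vector $\hat z$, take a route from $\hat z$ to $-\hat s\beta$ with $\hat s>0$. If $z/\|z\|$ is near $\hat z$ and $\|z\|$ is large, we can scale this route and adjust its lengths to join $z$ to $\zeta^i-\|z\|\hat s\beta$. Its segments then satisfy $Kgz'\ge c\|z\|$ for some $c>0$. Append the segment in direction $\beta$ that ends at $\zeta^i$. The total length is $O(\|z\|)$, and the endpoint $z'$ of every segment satisfies
$$Kgz'>Kg\zeta^j+\gamma\quad\text{for }j<i.$$
Divide each segment into equal displacements $sg^{-1}\beta$ with $s<\gamma$, using $O(\|z\|)$ of them. The displacement that starts at $x$ is produced by the kick with $\theta=Kgx-s$. Since $K\beta<0$, we have $Kgx\ge Kgz'$. Hence $\theta>Kg\zeta^j$, and this kick fixes $\zeta^j$. Compactness of the unit sphere proves the claim.

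Start from (9) with $Q$ large, and place followers $1,\ldots,M$ in turn. By induction, follower $i$ has been displaced before its turn by at most
$$\textstyle\sum_{j<i}2C\Delta\|\beta\|\|z^j\|\le\|z^i\|/2.$$
Its norm is then between $R$ and $2\|z^i\|$, so the claim applies. All targets are reached.

*Step 5: Realization.* The inequalities in Step 4 are strict, and the directions of each route span $\mathbb R^p$. So the construction also works for every target configuration $\zeta'$ in a small closed ball around $\zeta$. We keep the elements of $G$ and the number of kicks fixed, and let the thresholds depend continuously on $\zeta'$.

Write the entire composition as an alternating product of maps $\kappa_{\mathbb I,\theta}$ and elements of $G$, ending with an element of $G$. Replace each element of $G$ by a nearby power $A^t$ with $t\ge N$. By (1), the map $A^t\circ\kappa_{\mathbb I,\theta}$ is produced by one chosen price followed by $t-1$ high prices, all announced truthfully. The final configuration $\Theta(\zeta')$ is continuous in $\zeta'$, and it can be made uniformly as close to $\zeta'$ as we wish. A Brouwer fixed point of $\zeta'\mapsto\zeta+\zeta'-\Theta(\zeta')$ satisfies $\Theta(\zeta')=\zeta$.

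*Necessity.* If $N=1$, the difference between two followers obeys $\delta_+=A(\delta+s\beta K\delta)$ for some $s\in[0,1]$. If $d_j=0$, a difference on axis $j$ stays there and keeps its norm. If all $d_j$ are real and nonzero, then
$$q(\delta_+)-q(\delta)=(2s+s^2K\beta)(K\delta)^2\ge0,$$
so the nonzero form $q$ can never decrease. In either case some pairs of distinct targets are unreachable. ∎

### B. Example: Two-Dimensional Oscillators

Let $A$ be a planar rotation through an irrational multiple of $\pi$, and let $N=1$. Then $K$ is a negative multiple of $b^{\mathsf T}UA$, while $\beta^{\mathsf T}=b^{\mathsf T}A$. Thus (D) holds exactly when $b$ is not an eigenvector of $U$. Two followers that penalize the energy $\|\xi\|^2$ cannot be steered arbitrarily by a common price. After almost any perturbation of that penalty, any number of them can.

## VI. Conclusion

We showed that active input bounds can let one price control arbitrarily many identical single-input MPC followers separately, which is impossible in the unconstrained regime. For stable plants, we characterized addressability for every finite horizon. For nonresonant lossless plants satisfying (D), we proved exact controllability between configurations of distinct states by a truthful tariff.

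The constructions require exact knowledge of the initial states, and we have not bounded their duration or sensitivity. State constraints, multi-input followers, and resonant or nondiagonalizable marginal plants are not covered. We also leave open the lossless case in which $N\ge2$ and (D) fails.
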